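# Reconciled Gradient Play for Games with Heterogeneous Communication Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long $N$ players need to solve a monotone game when every link has its own latency $d_{ij}$ and its own coupling constant $L_{ij}$. For every directed network, the optimal time to reach accuracy $\varepsilon\to0$ is $\Lambda_1/\varepsilon$ up to a factor of two, where $\Lambda_1$ is the largest total latency of a circulation whose capacities are set by the couplings. For strongly monotone games we find the optimal linear rate, also up to a factor of two. For convex potential games on symmetric networks we find the optimal accelerated times up to a factor of four. One method, *Reconciled Gradient Play*, attains all the upper bounds without any weak-coupling assumption. The lower bounds hold for randomized algorithms with arbitrary messages.

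## 1 Introduction

Communication in distributed games is usually counted in rounds. A round ends when the slowest message arrives, so the strongest interaction is charged at the latency of the worst link. Often the slow links are the weak ones:

- **Spatial competition.** Nearby firms or robots interact strongly and observe each other quickly. Distant ones interact weakly and observe each other late.
- **Models split across sites.** Tightly coupled parameters share a machine, while loosely coupled ones sit in different data centers.

Zindari et al. (2025) observed that players can keep optimizing against frozen copies of their opponents, with an error that depends on the coupling and not on each player's own conditioning. They used this to save synchronous rounds in weakly coupled games. We apply their idea to each link separately in order to answer two different questions.

- *For prescribed couplings and latencies, how soon can any algorithm find an equilibrium?*
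- *Does Nesterov acceleration survive unequal latencies when the game has a potential?*

**Contributions.**

- We give a method that pays for each link according to **its own latency and coupling**. It applies to nonlinear, constrained monotone games and has an accelerated form.
- We prove **matching lower bounds network by network**, with no linear-span restriction.
- With unit latencies, this determines the **round complexity of $N$-player monotone games** for arbitrary asymmetric couplings. With unequal latencies, our method can beat every round-based method by an unbounded factor.
- For strongly monotone games on symmetric networks, **one strategy per link per latency period** suffices for the optimal order.

### 1.1 Related Works

**Distributed games.** Zindari et al. (2025) and Yoon et al. (2025) analyze local steps between synchronous rounds. The closest work is Luo et al. (2026). Their decoupled method is communication-optimal among gradient-span methods for two-player saddle problems, and they extend the upper bound to many players. Nguyen et al. (2026) study oracle costs for multiblock saddle problems. We know of no earlier result that determines the complexity for prescribed matrices of couplings and latencies.

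**Delays.** Classical asynchronous methods rely on diagonal dominance or on step sizes governed by the largest delay (Bertsekas and Tsitsiklis, 1989). Delays have also been studied for optimistic learning (Hsieh et al., 2022), accelerated coordinate descent (Hannah et al., 2019) and quadratic games (Jiang et al., 2026). Even et al. (2021) and Tyurin and Richtárik (2024) obtain link-dependent bounds for consensus optimization, where all nodes seek the same vector.

**Borrowed tools.** Our correction term adapts the reflected step of Malitsky and Tam (2020), with weights as in Kotsalis et al. (2022). Storing energy in a delayed link is an idea from passivity-based control (Anderson and Spong, 1989). Clock offsets and their flow duality come from circuit retiming (Leiserson and Saxe, 1991). Acceleration uses the averaging of Cutkosky (2019) and a variant of the ghost sequence, which Zindari et al. proposed as a heuristic. The lower bounds combine chain constructions (Nesterov, 2004) with hidden directions (Woodworth and Srebro, 2016) in a graph oracle model (Woodworth et al., 2018).

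## 2 Setting and preliminaries

Player $i$ chooses $x_i$ in a closed convex set $\mathcal X_i$ to minimize $f_i(x)$. Write $\mathcal X=\prod_i\mathcal X_i$, $F_i=\nabla_if_i$ and $F=(F_1,\dots,F_N)$. All players know a starting point $x^0\in\mathcal X$. An equilibrium $x^\star$ satisfies $\langle F(x^\star),x-x^\star\rangle\ge0$ on $\mathcal X$, and
$$\operatorname{Gap}(x)=\sup_{u\in\mathcal X}\langle F(u),x-u\rangle .$$

**Notation.** Norms are Euclidean or spectral. The product $\circ$ and scalar functions of matrices act entrywise. We write $\nu(A)$ for the largest eigenvalue of $(A+A^\top)/2$. If $A$ is entrywise nonnegative, then $\nu(A)$ is the maximum of $v^\top Av$ over nonnegative unit vectors.

**Assumption 2.1 (Monotonicity).** For some $\mu\ge0$, we have $\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ on $\mathcal X$. If $\mu=0$, each $\mathcal X_i$ lies in the ball of radius $D_i>0$ around $x_i^0$.

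**Assumption 2.2 (Coupling).** On $\mathcal X$, $\|F_i(x)-F_i(x')\|\le\sum_jL_{ij}\|x_j-x'_j\|$, with $L_{ii}>0$.

A pair $(i,j)$ with $L_{ij}>0$ is an *arc* from $j$ to $i$. We assume that the arcs with $i\ne j$ contain a directed cycle, since otherwise one pass of best responses solves the game.

**Assumption 2.3 (Latencies).** Information from $j$ reaches $i$ after time $d_{ij}$. Here $d_{ii}=0$, the other entries are positive integers, and $d_{il}\le d_{ij}+d_{jl}$.

The triangle inequality says that relaying is already accounted for. Let $\bar d$ be the largest latency of an arc. The network is *symmetric* if $L$ and $d$ are. In a *potential game*, $F=\nabla f$. For potential games we always assume a symmetric network.

**Definition 2.4 (Algorithms).** An algorithm with horizon $T$ has a finite list of slots $(i,t)$, sorted by time $t\in[0,T]$. An earlier slot $(j,t')$ *precedes* $(i,t)$ if $t'+d_{ij}\le t$. In slot $(i,t)$, player $i$ evaluates $F_i$ at a point of $\mathcal X$. This point is any measurable function of a shared random seed and the answers in preceding slots. The output $\hat x_i\in\mathcal X_i$ is formed in the same way in a final slot $(i,T)$. The number $Q$ of slots may depend on $T$ and all the constants above, but not on the dimension.

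Thus messages are unrestricted and local computation is free.

## 3 Reconciled Gradient Play for $N$-player games

**The obstacle.** One would like to run each link at its own pace. However, $F_i$ need not be a sum of contributions from separate links, and those contributions need not be monotone when it is. We therefore split only the *error* of freezing among the links.

**Clocks.** Fix a tick $\Delta>0$, offsets $\phi_i\ge0$, a rate $\lambda\ge0$ and weights $v_i>0$. Put
$$h_{ij}=\max\Bigl\{1,\Bigl\lceil\frac{d_{ij}+\phi_j-\phi_i}{\Delta}\Bigr\rceil\Bigr\},\qquad q=e^{\lambda\Delta},\qquad r_{ij}=q^{h_{ij}}.$$
Player $i$ computes its move $z_i^k$ at time $\phi_i+(k-1)\Delta$. By then it has received $z_j^l$ for all $l\le k-h_{ij}$. We set $z^k=x^0$ for $k\le0$.

**Signals.** Each class of games has a signal $g^k$, which is a function of the moves up to step $k$. It also has gains $G_{ij}$, which vanish off the arcs.

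| Class | Signal $g^k$ | Gain $G_{ij}$ | Output $\hat x$ |
|---|---|---|---|
| Monotone, $\mu\ge0$ | $F(z^k)$ | $L_{ij}$ | mean of $z^1,\dots,z^K$ with weights $q^{2k}$ |
| Potential, $\mu=0$ | $k\nabla f(x^k)$, where $x^k=\frac2{k(k+1)}\sum_{l=1}^k lz^l$ | $2h_{ij}L_{ij}$ | $x^K$ |
| Potential, $\mu>0$ | $\nabla f(x^k)+\mu(z^k-x^k)$, where $x^k=q^{-2}x^{k-1}+(1-q^{-2})z^k$ | $2(1-r_{ij}^{-1})L_{ij}$ if $i\ne j$, and $L_{ii}+\mu$ if $i=j$ | $x^K$ |

**Method.** At step $k$, player $i$ forms a *ghost history* for each arc $(i,j)$, including its own loop. It replaces each missing move $z_j^l$, $k-h_{ij}<l\le k$, by $z_j^{l-h_{ij}}$. Let $\hat g_i^k$ be its signal computed from these histories.

Now replace the ghost histories by the true ones, one arc at a time, **in order of nondecreasing $h_{ij}$**. Let $\delta_{ij}^k$ be the change in the signal when the history of $j$ is replaced, and let $\delta_{ij}^k=0$ for $k\le0$. Then
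$$g_i^k=\hat g_i^k+\sum_j\delta_{ij}^k. \tag{1}$$
Because of this order, $\delta_{ij}^k$ uses true histories only from arcs with lag at most $h_{ij}$. Player $i$ can therefore compute it at step $k+h_{ij}$, using two evaluations of $F_i$.

> **Algorithm 1 (Reconciled Gradient Play).** For $k=1,\dots,K$, player $i$ sends to its neighbors the minimizer $z_i^k$ over $z\in\mathcal X_i$ of
> $$\Bigl\langle\hat g_i^k+\sum_j\frac{\delta_{ij}^{k-h_{ij}}}{r_{ij}^2},\,z\Bigr\rangle+\sum_j\frac{v_j}{2v_i}\Bigl(\frac{G_{ij}}{r_{ij}}\|z-z_i^{k-h_{ij}}\|^2+\frac{G_{ji}}{r_{ji}}\|z-z_i^{k-h_{ji}}\|^2\Bigr).$$

Each update is one projection onto $\mathcal X_i$.

**Intuition.** A player acts on a guess and repays each part of its error when the corresponding message arrives. Both ends of a link are pulled toward their own moves from one lag earlier, which absorbs the cost of late repayment. A slow but weak link adds only a weak pull.

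## 4 Convergence Guarantees

Offsets turn the latencies into $\tau_{ij}(\phi)=(d_{ij}+\phi_j-\phi_i)_+$. For $\mu=0$ define
$$\boxed{\Lambda_1=\min_\phi\sum_{i,j}L_{ij}D_iD_j\,\tau_{ij}(\phi),\qquad\Lambda_2=\sum_{i,j}L_{ij}D_iD_j\,d_{ij}^2 .}$$
For $\mu>0$ define $\lambda_1,\lambda_2>0$ by
$$\boxed{\min_\phi\,\nu\bigl(L\circ(e^{\lambda_1\tau(\phi)}-1)\bigr)=\mu,\qquad\nu\bigl(L\circ(\cosh(\lambda_2d)-1)\bigr)=\mu .}$$
None of these depends on the constants $L_{ii}$. Lemma A.1 shows that they are well defined and that
$$\Lambda_1=\max\Bigl\{\sum_{i\ne j}c_{ij}d_{ij}\;:\;0\le c_{ij}\le L_{ij}D_iD_j,\ \ \sum_jc_{ij}=\sum_jc_{ji}\ \text{for all }i\Bigr\}. \tag{2}$$
It also shows that optimal offsets can be taken in $[0,T_0]$, where $T_0=(N-1)\bar d$ in general and $T_0=0$ on symmetric networks.

**Theorem 4.1 (Upper bounds).** *Let $\beta\in(0,1)$ and $T>T_0$. With the parameters of Appendix A.2, Algorithm 1 achieves the following by time $T$.*

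*(a) If $\mu=0$, then $\operatorname{Gap}(\hat x)\le\dfrac{\Lambda_1}{\beta(T-T_0)}$.*

*(b) If $\mu>0$, then $\|\hat x-x^\star\|^2\le\dfrac{\beta}{1-\beta}\cdot\dfrac{\|x^0-x^\star\|^2}{e^{\beta\lambda_1(T-T_0)}-1}$.*

*(c) In a potential game with $\mu=0$, $f(\hat x)-f(x^\star)\le\dfrac{4\Lambda_2}{\beta T^2}$.*

*(d) In a potential game with $\mu>0$, $\|\hat x-x^\star\|^2\le(1+\|L\|/\mu)\,e^{-\lambda_2T/2}\|x^0-x^\star\|^2$.*

**Theorem 4.2 (Lower bounds).** *There is a number $\bar L$, depending only on $d$, $\mu$, $D$ and the off-diagonal part of $L$, with the following property. Suppose all $L_{ii}\ge\bar L$, and let $\beta\in(0,1)$. For every algorithm with horizon $T$ and each case (a)–(d) above, there is a game of that class on which, with probability at least $\beta$:*

*(a) $\operatorname{Gap}(\hat x)\ge\dfrac{\beta\Lambda_1}{2\bigl(\sqrt{T+2\bar d}+\sqrt{\bar d}\bigr)^2}$.*

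*(b) $\|\hat x-x^\star\|^2\ge\beta e^{-2\lambda_1(T+\bar d)}\|x^0-x^\star\|^2>0$.*

*(c) $f(\hat x)-f(x^\star)\ge\dfrac{\beta\Lambda_2}{4(T+2\bar d)^2}$.*

*(d) $\|\hat x-x^\star\|^2\ge\beta e^{-2\lambda_2(T+\bar d)}\|x^0-x^\star\|^2>0$.*

The leading terms of the time to reach accuracy $\varepsilon\to0$ are therefore as follows.

| Class (accuracy measure) | Necessary | Sufficient |
|---|---|---|
| Monotone (gap) | $\Lambda_1/(2\varepsilon)$ | $\Lambda_1/\varepsilon$ |
| Strongly monotone (relative distance) | $\lambda_1^{-1}\log\frac1\varepsilon$ | $2\lambda_1^{-1}\log\frac1\varepsilon$ |
| Convex potential (value) | $\frac12\sqrt{\Lambda_2/\varepsilon}$ | $2\sqrt{\Lambda_2/\varepsilon}$ |
| Strongly convex potential (relative distance) | $\lambda_2^{-1}\log\frac1\varepsilon$ | $4\lambda_2^{-1}\log\frac1\varepsilon$ |

On a symmetric network with $\mu\to0$, we have $\lambda_1^{-1}\sim\|L\circ d\|/\mu$ and $\lambda_2^{-1}\sim\sqrt{\|L\circ d\circ d\|/(2\mu)}$.

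**Corollary 4.3 (Synchronous rounds).** *With $d_{ij}=1$ for all $i\ne j$, the table gives the optimal number of communication rounds.*

Indeed, a method with $R$ rounds is an algorithm with horizon $R$. Conversely, slots in $[t,t+1)$ use only what other players learned before time $t$, so they fit in one round.

**Asymmetric coupling.** For two players, (2) gives
$$\Lambda_1=\min\{L_{12},L_{21}\}\,(d_{12}+d_{21})\,D_1D_2 .$$
The weaker direction determines the complexity, even with unit latencies. The coupling constant of Zindari et al. (2025) is governed by the stronger one.

**The cost of synchronizing.** Put the players on a line, with $d_{ij}=|i-j|$, $L_{ij}=|i-j|^{-4}$ for $i\ne j$, and $D_i=1$. Then $\Lambda_1$ and $\Lambda_2$ are $\Theta(N)$. A method whose rounds wait for all arcs effectively has every latency equal to $N-1$, which makes these quantities $\Theta(N^2)$ and $\Theta(N^3)$. By Theorem 4.2, as $\varepsilon\to0$, *every* such method is slower than Algorithm 1 by a factor $\Omega(N)$ in cases (a) and (c).

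Algorithm 1 keeps many messages in transit on a slow link. Randomization can avoid this.

**Theorem 4.4 (Intermittent communication).** *Let the network be symmetric, $\mu>0$ and $\beta\in(0,1)$. There is a randomized variant of Algorithm 1 in which each message is a single strategy, messages from $j$ to $i$ are sent at least $d_{ij}$ apart, and*
$$\mathbb E\|\hat x-x^\star\|^2\le\frac{\beta}{1-\beta}\cdot\frac{\|x^0-x^\star\|^2}{e^{\beta\lambda_1T/4}-1}.$$

**Remark 4.5 (Scope).** The results concern exact gradients, known latencies and the blockwise constants of Assumption 2.2. The number of local steps per unit time grows with the $L_{ii}$. The lower bounds use high dimension and are not claimed for $L_{ii}<\bar L$. In cases (a) and (c), one can take $\bar L=\max_i\sum_{j\ne i}L_{ij}D_j/D_i$.

## 5 Conclusion

Freezing opponents link by link, and repaying the errors in order of latency, is optimal up to small absolute constants on every network considered here. The exact constants, noisy gradients, and potential games with asymmetric latencies remain open.

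## A Missing Proofs for Section 4

### A.1 Auxiliary Lemmas

For a nonnegative vector $v$ and a nonnegative matrix $\ell$, put
$$\alpha_i=\mu+\frac1{2v_i}\sum_j(\ell_{ij}+\ell_{ji})v_j\ \ \text{if }v_i>0,\qquad\alpha_i=\mu\ \ \text{otherwise}. \tag{3}$$

**Lemma A.1 (Offsets and circulations).**

*(i) The minima over $\phi$ are attained in $[0,T_0]^N$, and $\lambda_1,\lambda_2$ exist and are unique.*

*(ii) Identity (2) holds.*

*(iii) Let $\mu>0$. There are nonzero vectors $v,w\ge0$ and a matrix $0\le\ell\le L$, with $\ell_{ij}=0$ unless $i\ne j$ and $v_iv_j>0$, such that*
$$\alpha_iw_i=\sum_j\ell_{ij}e^{\lambda_1d_{ij}}w_j\quad\text{for all }i. \tag{4}$$

*Proof.* (i) Sort the offsets. If two consecutive values differ by more than $\bar d$, lower the upper group until the gap equals $\bar d$. Arcs entering that group keep $\tau_{ij}=0$, and $\tau_{ij}$ increases on no arc. After repeating this and translating, all offsets lie in $[0,(N-1)\bar d]$. On a symmetric network both objectives are convex and even in $\phi$, so $\phi=0$ is optimal.

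Let $\Phi(\lambda)$ be the left side of either defining equation. It is continuous, with $\Phi(0)=0$. It is positive for $\lambda>0$, because every directed cycle of at least two players has an arc with $\tau_{ij}\ge1$. Entrywise convexity gives $\Phi(t\lambda)\le t\Phi(\lambda)$ for $t\in[0,1]$. Hence $\Phi$ increases strictly to infinity.

(ii) Let $\phi$ be optimal. Every circulation satisfies
$$\sum c_{ij}d_{ij}=\sum c_{ij}(d_{ij}+\phi_j-\phi_i),$$
which is at most $\Lambda_1$ under the capacity constraints. The subgradient condition at $\phi$ gives $\theta_{ij}\in[0,1]$ such that $\theta_{ij}(d_{ij}+\phi_j-\phi_i)=\tau_{ij}$ and $c_{ij}=\theta_{ij}L_{ij}D_iD_j$ is a circulation. This circulation attains $\Lambda_1$.

(iii) The function
$$\sum_{i\ne j}L_{ij}\sqrt{p_ip_j}\,\bigl(e^{\lambda_1\tau_{ij}(\phi)}-1\bigr)$$
is continuous, convex in $\phi\in[0,(N-1)\bar d]^N$, and concave in $p$ on the probability simplex. By the minimax theorem it has a saddle point $(\phi,p)$, with value $\mu$. By the argument in (i), $\phi$ is a minimizer over all of $\mathbb R^N$ for this $p$.

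Put $v=\sqrt p$ and $a_{ij}=\lambda_1(d_{ij}+\phi_j-\phi_i)$. The subgradients of $(e^a-1)_+$ have the form $\theta e^a$, with $\theta\in[0,1]$ and $\theta(e^a-1)=(e^a-1)_+$. Take $\theta_{ij}$ from the optimality condition for $\phi$. Set $\ell_{ij}=\theta_{ij}L_{ij}$ if $i\ne j$ and $v_iv_j>0$, and $\ell_{ij}=0$ otherwise. For $v_i>0$, that condition reads
$$\sum_j\ell_{ij}e^{a_{ij}}v_j=\sum_j\ell_{ji}e^{a_{ji}}v_j .$$
Since $v$ maximizes a Rayleigh quotient, it is an eigenvector:
$$\mu v_i=\tfrac12\sum_j\bigl[\ell_{ij}(e^{a_{ij}}-1)+\ell_{ji}(e^{a_{ji}}-1)\bigr]v_j .$$
Together these give $\sum_j\ell_{ij}e^{a_{ij}}v_j=\alpha_iv_i$. Thus (4) holds with $w_i=v_ie^{\lambda_1\phi_i}$. If $v_i=0$, both sides vanish. ∎

**Lemma A.2 (Error of freezing).** *Take $\lambda=0$ when $\mu=0$. For each of the three signals and each arc,*
$$\sum_{k=1}^Kq^{2k}\|\delta_{ij}^k\|^2\le G_{ij}^2\sum_{k=1}^Kq^{2k}\|z_j^k-z_j^{k-h_{ij}}\|^2 .$$

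*Proof.* Write $h=h_{ij}$ and $\zeta_k=\|z_j^k-z_j^{k-h}\|$, so $\zeta_k=0$ for $k\le0$. The two signals defining $\delta_{ij}^k$ differ only in the history of $j$, and all evaluation points lie in $\mathcal X$.

For the first signal, $\|\delta_{ij}^k\|\le L_{ij}\zeta_k$.

For the second, $k$ times any averaging weight is at most $2$. So $\|\delta_{ij}^k\|\le2L_{ij}\sum_{l=0}^{h-1}\zeta_{k-l}$, and Young's convolution inequality gives the claim.

For the third signal and $i\ne j$,
$$q^k\|\delta_{ij}^k\|\le L_{ij}(1-q^{-2})\sum_{l=0}^{h-1}q^{-l}\,\bigl(q^{k-l}\zeta_{k-l}\bigr).$$
The kernel sums to $L_{ij}(1+q^{-1})(1-q^{-h})\le G_{ij}$, so Young's inequality applies again. For a loop, $h=1$ and $\|\delta_{ii}^k\|\le\bigl((1-q^{-2})L_{ii}+q^{-2}\mu\bigr)\zeta_k\le G_{ii}\zeta_k$. ∎

**Lemma A.3 (Energy inequality).** *Let $u\in\mathcal X$. If $\mu=\lambda=0$ and $v=D$, then*
$$\sum_{k=1}^K\langle g^k,z^k-u\rangle\le\sum_{i,j}G_{ij}h_{ij}D_iD_j. \tag{5}$$
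*If $\lambda>0$, put $M_{ij}=G_{ij}\sinh(\lambda\Delta h_{ij})$ and suppose $(M+M^\top)v\le mv$ entrywise. Then*
$$\sum_{k=1}^Kq^{2k}\bigl(\langle g^k,z^k-u\rangle-m\|z^k-u\|^2\bigr)\le\frac{m\|x^0-u\|^2}{1-q^{-2}}. \tag{6}$$

*Proof.* For an arc $(i,j)$, write $h=h_{ij}$, $r=r_{ij}$ and
$$a=\frac{z_i^k-u_i}{v_i},\qquad b=\frac{z_j^k-u_j}{v_j},\qquad c=\frac{\delta_{ij}^k}{G_{ij}v_j}.$$
Primes denote the same quantities at step $k-h$. Test each player's optimality condition against $u_i$, use (1), and group the terms by arc. This gives
$$\langle g^k,z^k-u\rangle\le\sum_{i,j}G_{ij}v_iv_jS_{ij}^k,\qquad S_{ij}^k=\Bigl\langle c-\frac{c'}{r^2},a\Bigr\rangle-\frac{\langle a-a',a\rangle+\langle b-b',b\rangle}r .$$
Define the energy of the arc by $E^k=\frac r2\bigl(\|a-c/r\|^2+\|b\|^2\bigr)\ge0$. Expanding the squares shows that
$$S_{ij}^k=\frac{E^{k-h}}{r^2}-E^k+\frac{r-r^{-1}}2\bigl(\|a\|^2+\|b\|^2\bigr)+\frac{\|c\|^2-\|b-b'\|^2}{2r}-\frac{\|a-a'+c'/r\|^2}{2r}. \tag{7}$$
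Multiply by $q^{2k}$ and sum over $k=1,\dots,K$. The last term is nonpositive. The term before it has a nonpositive sum by Lemma A.2. Since $q^{2k}r^{-2}=q^{2(k-h)}$, the energies telescope to at most
$$\sum_{k=1-h}^0q^{2k}E^k=\frac r2\sum_{l=0}^{h-1}q^{-2l}\Bigl(\frac{\|x_i^0-u_i\|^2}{v_i^2}+\frac{\|x_j^0-u_j\|^2}{v_j^2}\Bigr).$$
If $\lambda=0$ and $v=D$, this is at most $h$ and $r-r^{-1}=0$, which proves (5).

If $\lambda>0$, then $\frac{r-r^{-1}}2=\sinh(\lambda\Delta h)$ and $\frac r2\sum_{l<h}q^{-2l}=\sinh(\lambda\Delta h)/(1-q^{-2})$. Now (6) follows from
$$\sum_{i,j}M_{ij}v_iv_j\Bigl(\frac{\|y_i\|^2}{v_i^2}+\frac{\|y_j\|^2}{v_j^2}\Bigr)\le m\|y\|^2,$$
applied to $y=z^k-u$ and to $y=x^0-u$. ∎

### A.2 Proof of Theorem 4.1

Use the optimal offsets of Lemma A.1 in (a) and (b), and $\phi=0$ in (c) and (d). By time $T$, every player completes $K=\lfloor(T-T_0)/\Delta\rfloor+1$ steps. We have $K\Delta\ge T-T_0$ and $\tau_{ij}\le\Delta h_{ij}\le\tau_{ij}+\Delta$.

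When $\mu=0$, take $\lambda=0$ and $v=D$. When $\mu>0$, we will choose $m$ with $\nu(2M)<m$ and take $v=(mI-M-M^\top)^{-1}\mathbf 1$. This vector is positive by the Neumann series and satisfies $(M+M^\top)v\le mv$.

**(a)** Monotonicity and (5) give
$$\operatorname{Gap}(\hat x)\le\frac{\Lambda_1+\Delta\sum_{i,j}L_{ij}D_iD_j}{T-T_0}.$$
Since $\Lambda_1>0$, a small enough $\Delta$ proves the claim.

**(b)** Take $\lambda=\beta\lambda_1/2$ and $m=\beta\mu$. As $\Delta\to0$, $2M$ tends to $L\circ2\sinh(\beta\lambda_1\tau/2)$. For $a>0$,
$$2\sinh(\beta a/2)\le2\beta\sinh(a/2)<\beta(e^a-1).$$
So $\nu(2M)<m$ for small $\Delta$. Since $\langle F(z^k),z^k-x^\star\rangle\ge\mu\|z^k-x^\star\|^2$, inequality (6) gives
$$(1-q^{-2})\sum_{k=1}^Kq^{2k}\|z^k-x^\star\|^2\le\frac\beta{1-\beta}\|x^0-x^\star\|^2 .$$
The weights on the left sum to $q^{2K}-1$. Apply Jensen's inequality.

**(c)** Put $A_k=k(k+1)/2$. Then $k(z^k-x^k)=A_{k-1}(x^k-x^{k-1})$, so convexity gives
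$$\langle g^k,z^k-x^\star\rangle\ge A_kf(x^k)-A_{k-1}f(x^{k-1})-kf(x^\star).$$
Summing and using (5), we get
$$f(x^K)-f(x^\star)\le\frac4{T^2}\sum_{i,j}L_{ij}D_iD_j(d_{ij}+\Delta)^2 .$$
Take $\Delta$ small.

**(d)** Take $\lambda=\lambda_2/4$ and $m=\mu/2$. As $\Delta\to0$, the entries of $2M$ tend to $4L_{ij}(1-e^{-a})\sinh a$, with $a=\lambda d_{ij}$. For $a>0$,
$$4(1-e^{-a})\sinh a<4\sinh^2a\le\sinh^2(2a)=\tfrac12(\cosh4a-1).$$
So $\nu(2M)<m$ for small $\Delta$. Put $\gamma=1-q^{-2}$ and
$$B(x)=f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle-\tfrac\mu2\|x-x^\star\|^2 .$$
This function is convex and nonnegative on $\mathcal X$, and it vanishes at $x^\star$. We have
$$g^k=\nabla B(x^k)+\nabla f(x^\star)+\mu(z^k-x^\star),\qquad\gamma(z^k-x^\star)=\gamma(x^k-x^\star)+q^{-2}(x^k-x^{k-1}).$$
Convexity of $B$ and optimality of $x^\star$ yield
$$\gamma\langle g^k,z^k-x^\star\rangle\ge B(x^k)-q^{-2}B(x^{k-1})+\gamma\mu\|z^k-x^\star\|^2 .$$
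Insert this into (6) and use that $\nabla f$ is $\|L\|$-Lipschitz:
$$\frac{\mu\gamma}2\sum_{k=1}^Kq^{2k}\|z^k-x^\star\|^2\le B(x^0)+\frac\mu2\|x^0-x^\star\|^2\le\frac{\|L\|}2\|x^0-x^\star\|^2 .$$
Finally, apply Jensen's inequality to $x^K=q^{-2K}\bigl(x^0+\gamma\sum_kq^{2k}z^k\bigr)$. ∎

### A.3 Proof of Theorem 4.2

**The hard games.** Each strategy consists of $H$ levels, $x_i=(x_{i,0},\dots,x_{i,H-1})\in(\mathbb R^n)^H$. Take $x^0=0$, and let each $\mathcal X_i$ be a ball around $0$ of radius at most $R$. Draw independent uniform unit vectors $\omega_{i,s}\in\mathbb R^n$.

Given $w\ge0$ and $\lambda\ge0$, define
$$y_{i,s}(x)=\langle\omega_{i,s},x_{i,s}\rangle\quad(0\le s<H),\qquad y_{i,s}=w_ie^{-\lambda s}\quad(s<0).$$
Let $\sigma(t)=\operatorname{sign}(t)(|t|-\eta)_+$. This function is $1$-Lipschitz, satisfies $|\sigma(t)-t|\le\eta$, and is the derivative of the convex function $\sigma^2/2$.

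*Game I* uses a vector $v\ge0$ and a matrix $0\le\ell\le L$ with $\ell_{ij}=0$ unless $i\ne j$ and $v_iv_j>0$. With $\alpha_i$ from (3), set
$$f_i(x)=\frac{\alpha_i}2\|x_i\|^2-\sum_j\ell_{ij}\sum_{s=0}^{H-1}y_{i,s}\,\sigma(y_{j,s-d_{ij}}).$$
Then $F_i$ is $\ell_{ij}$-Lipschitz in $x_j$ for $j\ne i$, and $\alpha_i$-Lipschitz in $x_i$. With $t_i=\|x_i-x_i'\|$,
$$\langle F(x)-F(x'),x-x'\rangle\ge\sum_i\alpha_it_i^2-\sum_{i,j}\ell_{ij}t_it_j\ge\mu\sum_it_i^2,$$
where the last step uses $2t_it_j\le t_i^2v_j/v_i+t_j^2v_i/v_j$.

*Game II* is defined on a symmetric network by the $\mu$-strongly convex potential
$$f(x)=\frac\mu2\|x\|^2+\frac14\sum_{i\ne j,\ w_iw_j>0}L_{ij}w_iw_j\sum_{s=0}^{H-1}\sigma(p_{j,s-d_{ij}}-p_{i,s})^2,\qquad p_{i,s}=\frac{y_{i,s}}{w_i}.$$
For $w_i>0$, level $s$ of $F_i(x)$ equals
$$\mu x_{i,s}+\frac{\omega_{i,s}}2\sum_{j\ne i,\ w_j>0}L_{ij}w_j\Bigl[\sigma(p_{i,s}-p_{j,s-d_{ij}})+\sigma(p_{i,s}-p_{j,s+d_{ij}})\Bigr], \tag{8}$$
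where the second term in brackets is omitted if $s+d_{ij}\ge H$. So $F_i$ is $L_{ij}$-Lipschitz in $x_j$, and its constant in $x_i$ is at most $\mu+\sum_{j\ne i}L_{ij}w_j/w_i$. For $w_i=0$, $F_i(x)=\mu x_i$.

In each case below, the Lipschitz constants of $F_i$ in $x_i$ are independent of $T,Q,H,n,\eta$. We let $\bar L$ bound them. Put $s_t=\lfloor t\rfloor+\bar d$.

**Lemma A.4 (Hidden levels).** *In either game, if $n$ is large enough, there is a choice of the vectors $\omega$ such that, with probability at least $\beta$,*
$$|y_{i,s}(\hat x)|\le\eta\quad\text{for all }i\text{ and all }s_T\le s<H. \tag{9}$$

*Proof.* In both games, level $s$ of $F_i(x)$ is a fixed multiple of $x_{i,s}$ plus $\Gamma_{i,s}(y(x))\,\omega_{i,s}$. The scalar function $\Gamma_{i,s}$ does not depend on $\omega$. By inspection, there is an $\eta'\in(0,\eta]$, independent of $n$, such that for $s\ge\bar d$,
$$\Gamma_{i,s}(y)=0\quad\text{if }|y_{j,s'}|\le\eta'\text{ for all }j\text{ and all }0\le s'<H\text{ with }s'+d_{ij}\ge s. \tag{10}$$

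Consider a modified run in which the answer in slot $(i,t)$ omits the terms $\Gamma_{i,s}\omega_{i,s}$ for all $s\ge s_t$. Fix a slot $(i,t)$ and a pair $(j,s)$ with $s+d_{ij}\ge s_t$. Condition on the seed and on all hidden vectors other than $\omega_{j,s}$.

Precedence is transitive by the triangle inequality. Every preceding slot $(j,t')$ has $s_{t'}\le s_t-d_{ij}\le s$, so its answer omits the vector $\omega_{j,s}$. Hence the query in slot $(i,t)$ depends on $\omega_{j,s}$ only through its inner products with the queries in preceding slots.

Orthonormalize the $(j,s)$-components of these queries and of the present one, in order. Add a new direction whenever a component lies in the span of the earlier ones. This gives at most $Q$ directions, and we take $n\ge Q$. Given the earlier inner products, the part of $\omega_{j,s}$ orthogonal to the earlier directions is uniform on a sphere. So the inner products with these directions have the same law as the first coordinates of a uniform unit vector. The present query therefore satisfies
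$$\mathbb E\,y_{j,s}^2\le QR^2/n .$$
The same argument applies to the output slots, with $j=i$.

Apply Markov's inequality and a union bound over at most $QNH$ choices. For large $n$, with probability at least $\beta$, all these values satisfy $|y_{j,s}|\le\eta'$. On that event, (10) shows that every omitted term is zero. By induction over the slots, the true and modified runs coincide, and (9) holds. Averaging over $\omega$ gives one fixed choice with at least this probability. ∎

We now assume (9). Constants in $O(\eta)$ may depend on $H$, but not on $n$ or $\omega$. We choose $H$ first, then $\eta$, then $n$.

**(a)** Let $c$ be an optimal circulation in (2), with $c_{ii}=0$. Use Game I with radii $D_i$ and
$$\lambda=0,\qquad v=D,\qquad\ell_{ij}=\frac{c_{ij}}{D_iD_j},\qquad w_i=\frac{D_i}{\sqrt H}.$$
Flow conservation gives $\alpha_i=\sum_jc_{ij}/D_i^2$. Put
$$W_*=\bar d+\sqrt{\bar d(T+2\bar d)},\qquad W=\lceil W_*\rceil,\qquad H=s_T+W-1 .$$
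For $s\in\mathbb Z$, let $\pi_s=\min\{1,(H-s)_+/W\}$, so that $\pi_s=1$ for $s<s_T$. Define $u\in\mathcal X$ by $u_{i,s}=w_i\pi_s\omega_{i,s}$. Level $s$ of $F_i(u)$ equals
$$\frac{\omega_{i,s}}{Hw_i}\sum_jc_{ij}(\pi_s-\pi_{s-d_{ij}})+O(\eta).$$
The main term vanishes for $s<s_T$. So (9) gives
$$\langle F(u),\hat x-u\rangle=\frac1H\sum_{i,j}c_{ij}\sum_{s\in\mathbb Z}(\pi_{s-d_{ij}}-\pi_s)\pi_s+O(\eta).$$
For an integer $1\le l\le\bar d$, the differences $\pi_{s-l}-\pi_s$ lie in $[0,l/W]$ and sum to $l$. Hence
$$\sum_s(\pi_{s-l}-\pi_s)\pi_s=\frac12\sum_s(\pi_{s-l}^2-\pi_s^2)-\frac12\sum_s(\pi_{s-l}-\pi_s)^2\ge\frac l2\Bigl(1-\frac{\bar d}W\Bigr).$$
Since $H\le T+\bar d+W_*$, we obtain
$$\operatorname{Gap}(\hat x)\ge\frac{\Lambda_1(1-\bar d/W_*)}{2(T+\bar d+W_*)}-O(\eta)=\frac{\Lambda_1}{2\bigl(\sqrt{T+2\bar d}+\sqrt{\bar d}\bigr)^2}-O(\eta).$$
Take $\eta$ small.

**(c)** Use Game II with radii $D_i$, $\lambda=0$, $H=s_T+\bar d$ and $w_i=D_i/\sqrt H$. The feasible point $x_{i,s}=w_i\omega_{i,s}$ has value zero, so $f(x^\star)=0$.

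Let $\tilde p_{i,s}$ equal $p_{i,s}(\hat x)$ for $s<s_T$ and zero otherwise. Put $P_i=\sum_{s\ge0}\tilde p_{i,s}$ and $e_{ijs}=\tilde p_{j,s-d_{ij}}-\tilde p_{i,s}$. On every arc,
$$\sum_{s=0}^{H-1}e_{ijs}=d_{ij}+P_j-P_i .$$
By symmetry of $L$ and $d$, the terms $P_j-P_i$ cancel in the sum below. Cauchy–Schwarz then gives
$$\Lambda_2=\sum_{i,j}L_{ij}D_iD_jd_{ij}\sum_se_{ijs}\le\sqrt{H\Lambda_2}\,\Bigl(\sum_{i\ne j}L_{ij}D_iD_j\sum_se_{ijs}^2\Bigr)^{1/2}.$$
By (9), the sum in parentheses equals $4Hf(\hat x)+O(\eta)$. Thus $f(\hat x)\ge\Lambda_2/(4H^2)-O(\eta)$, with $H\le T+2\bar d$. Take $\eta$ small.

**(b) and (d)** For (b), use Game I with $\lambda=\lambda_1$ and the data of Lemma A.1(iii). For (d), use Game II with $\lambda=\lambda_2$ and a nonnegative eigenvector $w$ of $L\circ(\cosh(\lambda_2d)-1)$ with eigenvalue $\mu$.

In both cases take all radii equal to $R=\|w\|(1-e^{-2\lambda})^{-1/2}$, and put $\xi_{i,s}=w_ie^{-\lambda s}\omega_{i,s}$. Then $\|\xi\|\le R$, so $\xi\in\mathcal X$.

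In Game I, (4) gives $\|F(\xi)\|=O(\eta)$. In Game II, (8) shows that for $s<H-\bar d$, level $s$ of $F_i(\xi)$ equals
$$e^{-\lambda s}\Bigl[\mu w_i-\sum_jL_{ij}\bigl(\cosh(\lambda d_{ij})-1\bigr)w_j\Bigr]\omega_{i,s}+O(\eta)=O(\eta).$$
The last $\bar d$ levels contribute at most $Ce^{-\lambda H}+O(\eta)$, with $C$ independent of $H$. In both games, strong monotonicity therefore gives
$$\|x^\star-\xi\|\le\|F(\xi)\|/\mu\le Ce^{-\lambda H}/\mu+O(\eta).$$
On the other hand, (9) gives
$$\|\hat x-\xi\|\ge R\bigl(e^{-2\lambda s_T}-e^{-2\lambda H}\bigr)^{1/2}-O(\eta).$$
Taking $H$ large and then $\eta$ small makes $\|x^\star\|$ arbitrarily close to $R$ and yields $\|\hat x-x^\star\|^2\ge\beta e^{-2\lambda s_T}\|x^\star\|^2$. Since $x^0=0$ and $s_T\le T+\bar d$, the proof is complete. ∎

### A.4 Proof of Theorem 4.4

**The variant.** Take the signal $F(z^k)$, zero offsets and $\Delta<1$. Let $n_{ij}\in\{1,2,4,\dots\}$ be minimal with $n_{ij}\Delta\ge d_{ij}$. Redefine $h_{ij}=2n_{ij}$ and $r_{ij}=q^{h_{ij}}$.

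A *block* is a set of steps $\{(t-1)n+1,\dots,tn\}$ with $t\in\mathbb Z$ and $n$ a power of two. Each block $I$ has a representative $\operatorname{rep}(I)\in I$. A singleton represents itself. A longer block inherits the representative of one of its halves. The half is chosen by an independent shared coin, with probability proportional to the sum of $q^{2k}$ over that half. Thus $\Pr[\operatorname{rep}(I)=k]$ is proportional to $q^{2k}$.

For step $k$ in a block $I$ of length $n_{ij}$, replace the index $k-h_{ij}$ by $\operatorname{rep}(I-h_{ij})$ wherever arc $(i,j)$ uses it. This applies to the frozen strategy, the correction and both proximal centers. At the end of each block $J$ of length $n_{ij}$, player $j$ sends only $z_j^{\operatorname{rep}(J)}$ to player $i$. These messages are $n_{ij}\Delta\ge d_{ij}$ apart.

**Implementability.** Each message arrives before block $J+h_{ij}$ begins. The correction $\delta_{ij}^{\operatorname{rep}(J)}$ also needs the moves at step $\operatorname{rep}(J)$ along arcs of smaller or equal lag. That step represents every sub-block of $J$ containing it, so those moves have arrived too.

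**Convergence.** Identity (7) remains true with the primes and $E^{k-h}$ taken at the new index, and $\|c\|\le\|b-b'\|$ holds at every step. Only the telescoping needs a new argument.

The energy $E^k$ depends on the coins of blocks that end before step $k$. The event $\{\operatorname{rep}(J)=k\}$ depends on the coins of blocks that contain $k$. The two are therefore independent. For $J=I-h_{ij}$, this gives
$$\sum_{k\in I}q^{2k}r_{ij}^{-2}\,\mathbb E\,E^{\operatorname{rep}(J)}=\sum_{k\in J}q^{2k}\,\mathbb E\,E^k .$$
An incomplete last block only decreases the left side. So the energies telescope in expectation, and (6) holds in expectation for $u=x^\star$.

Finally, $\Delta h_{ij}\le4d_{ij}$ for $i\ne j$, and $\Delta h_{ii}=2\Delta$. Take $\lambda=\beta\lambda_1/8$ and $m=\beta\mu$. The estimate in the proof of Theorem 4.1(b) gives $\nu(2M)<m$ for small $\Delta$. The rest of that proof applies in expectation, with $q^{2K}\ge e^{\beta\lambda_1T/4}$. ∎
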